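# The Cost of Backtracking in GPS-ABT: A Sharp Threshold for the Depth of the Search Tree

Claude

*Autonomous unpublished manuscript*

***Abstract*— GPS-ABT plans in POMDPs with continuous actions by running a pattern search on estimated values and backtracking when a comparison changes. After $n$ episodes, the depth of the search is capped at $\log_{c_{depth}}n$. This paper asks what backtracking costs and how the cap should be set. We consider golden section search on an interval of actions together with one discrete action. Values are concave with a peak of order $\alpha\ge1$, noise is Gaussian, and the exploration constant is sufficiently large. For one-step problems, the worst-case average regret is $n^{-1/2+o(1)}$ if and only if $c_{depth}$ is the $2\alpha$-th power of the golden ratio, about 6.85 for a quadratic peak. A deeper search is polynomially worse, because backtracking spreads the samples over polynomially many actions. A confidence margin in the comparisons removes this loss. For two-step problems, no cap gives the original algorithm a polynomial worst-case rate.**

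## I. INTRODUCTION

A planner with continuous actions must divide its simulations between trying new actions and evaluating old ones. A fixed grid settles this in advance, but its best resolution depends on the problem.

GPS-ABT, due to Seiler, Kurniawati and Singh [16], offers an alternative. At each belief it stores the possible runs of a pattern search in a tree. The current estimates select one path, and UCB1 samples only the actions on that path. When a comparison changes, the search moves to another path. Since the depth is capped at $\log_{c_{depth}}n$, only $O(\log n)$ actions compete at any time. The analysis in [16] concerns convergence in probability and gives no rate.

A shallow tree is clearly harmful, since it may contain no good action. A deep tree looks almost free, since doubling its depth only doubles the number of competing actions.

This paper shows that excess depth has a polynomial cost. Deep comparisons are decided by noise, so their outcomes keep changing. Each change activates actions that UCB1 must sample until they catch up, and their own comparisons change while it does so. We prove that this effect compounds exponentially with depth.

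The results concern golden section search, concave values with a peak of order $\alpha$, Gaussian noise, and an exploration constant of at least forty noise standard deviations. With one additional discrete action, as in the Tag problem of [16], exactly one value of $c_{depth}$ attains the optimal one-step regret exponent. That value depends on $\alpha$, so the cap is itself a problem-dependent resolution parameter.

Section II describes the algorithm and earlier work, and Section III states the results. Section IV proves the upper bound. Section V analyses backtracking, and Section VI derives the consequences. Section VII summarises.

## II. RELATED WORK

### A. GPS-ABT Background

GPS-ABT extends the online solver ABT [11]. We describe its action selection at one belief, for actions $[0,1]\cup\{a_0\}$ and golden section search [8]. Let $\phi=(\sqrt5-1)/2$.

A vertex at depth $j\ge0$ carries an interval $[l,l+\phi^j]$ and the stencil $\{l+\phi^{j+2},\,l+\phi^{j+1}\}$. The root carries $[0,1]$. The stencil point with the larger sample mean $\hat Q$ *wins*. The active child carries the part of the interval on the winner's side of the loser. Its stencil consists of the winner, now called the *incumbent*, and a new point, the *challenger*. Samples belong to actions, so branches that generate the same point share them.

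In round $t$, the *active path* follows winners from the root. It stops at a stencil with an untried point, or at depth $D_t=\lfloor\log_{c_{depth}}t\rfloor$. The active actions are $a_0$ and the stencil points on this path. If some active action is untried, one such action is played. Otherwise the round is *regular*, and the algorithm plays the active action with the largest UCB1 index [1],

$$\hat Q(a)+c\sqrt{\ln t/N(a)},$$

where $N(a)$ counts earlier plays of $a$.

This is the rule of [16, Sec. IV-B], with one sample taken to be a sufficient estimate for creating a child. We impose no lower bound on the interval length, since one would prevent convergence.

### B. Related Analyses

Yu and Mannor [17] give a stochastic golden section search that needs knowledge of the smoothness. Combes and Proutière [4] obtain cumulative regret $O(\sqrt{n\log n})$ for peaks of unknown order, using three interior points. They also show that two interior points cannot support a reliable trimming test over all unimodal functions. Both methods discard intervals permanently, so backtracking does not arise.

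Hierarchical optimistic optimisation [3] is the closest tree-based method. Its guarantee needs no depth cap, and a cap is added in [15] to save computation. Finite-time guarantees for tree search in continuous spaces are given in [2], [6], [10], [12], using polynomial exploration bonuses. None of them covers a path selected by comparing sample means. Lower bounds for UCT [5], [14] concern the number of planning steps, whereas our main lower bound holds with one step.

To our knowledge, no rate was known for GPS-ABT. The proofs use Garsia's separation argument [7] and Nelson's hypercontractivity theorem [13]. The margin in Theorem 4 is a statistical form of the sufficient decrease condition of direct search [9].

## III. OVERVIEW OF THE RESULTS

### A. Setting

In a one-step problem, playing $a$ returns $Q(a)$ plus independent Gaussian noise of variance $\sigma^2>0$. Write $f$ for $Q$ on $[0,1]$ and $q=Q(a_0)$.

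Fix $\alpha\ge1$ and $0<\mu\le\Lambda$. The class $\mathcal F_\alpha$ consists of the continuous concave functions with a maximiser $x^*$ that are differentiable elsewhere and satisfy

$$\mu|x-x^*|^{\alpha-1}\le|f'(x)|\le\Lambda|x-x^*|^{\alpha-1}.$$

**Throughout, $c\ge40\sigma$, $c_{depth}>1$ and $|q-f(x^*)|\le1$.**

Let $\Delta(a)=\max\{f(x^*),q\}-Q(a)$. If $a_t$ is played in round $t$, the average regret is

$$r_n=\frac1n\sum_{t\le n}E\,\Delta(a_t).$$

This is also the downward bias of the mean return that the belief passes to its parent. Let $r_n^*$ be its supremum over $f\in\mathcal F_\alpha$ and $q$. Define

$$\beta=\frac{\ln(1/\phi)}{\ln c_{depth}},\qquad\text{so that}\qquad t^{-\beta}\le\phi^{D_t}<t^{-\beta}/\phi .$$

The value $c_{depth}=\phi^{-2\alpha}$ corresponds to $\beta=1/(2\alpha)$. Larger $\beta$ means a deeper search. Constants $C$ may depend on the fixed parameters, but not on $n$, $f$ or $q$. All statements are for sufficiently large $n$.

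### B. Statements

*Theorem 1 (Threshold):* There is an absolute constant $\chi\in(0,1/3]$ such that the following hold.

(a) If $\beta\le1/(2\alpha)$, then $n^{-\alpha\beta}/C\le r_n^*\le Cn^{-\alpha\beta}\ln^2n$.

(b) If $\beta>1/(2\alpha)$, put $\delta=\chi\min\{1,\beta-1/(2\alpha)\}$. Then $r_n^*\ge n^{-1/2+\delta/2}/C$. If also $\beta<1$, then $r_n^*\le Cn^{-\alpha(1-\beta)/(2\alpha-1)}\ln^2n$.

In particular, $r_n^*=n^{-1/2+o(1)}$ if and only if $c_{depth}=\phi^{-2\alpha}$.

The lower bound in (b) comes from the next theorem, which holds on every instance that it covers.

*Theorem 2 (Starvation):* Let $\beta>1/(2\alpha)$, $f\in\mathcal F_\alpha$, and $\delta$ be as above. Suppose that $q\le f(x^*)$ or that $a_0$ is absent. With probability at least $1-1/\ln\ln n$, every action is played fewer than $n^{1-\delta}$ times in the first $n$ rounds. In particular, more than $n^\delta$ distinct actions are then tried.

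With a second planning step, the loss is larger.

*Theorem 3 (Two steps):* Fix a discount $\gamma\in(0,1]$ and a bounded default value estimate. For each large $n$ there is a two-step POMDP on which the average regret at the root is at least $n^{-o(1)}$. It is at least $(\ln n)^{-C}$ if $c_{depth}\ne\phi^{-2\alpha}$. At both beliefs the values are as in Section III-A, and the reward noise is Gaussian with variance at most $\sigma^2$.

The one-step loss can be removed by changing only the comparison. Let $w(a)=\sigma\sqrt{\ln t/N(a)}$, and regard the left point at the root as the incumbent.

*Theorem 4 (Margin):* Let a challenger $y$ beat an incumbent $z$ exactly when

$$\hat Q(y)-4w(y)>\hat Q(z)+4w(z).$$

If $c_{depth}\le\phi^{-2}$, then in every one-step problem with concave $\Lambda$-Lipschitz $f$, we have $r_n\le Cn^{-1/2}\ln^2n$. The expected number of actions tried is at most $C\ln^3n$.

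In the proofs we rescale so that $\sigma=1$ and, unless stated otherwise, shift so that $f(x^*)=0$.

## IV. DETAILS OF THE SEARCH TREE

### A. Geometry

Let $X_j$ be the set of all stencil points at depths at most $j$. The *generation* of a point is the least $j$ for which it belongs to $X_j$.

*Lemma 1:* Distinct points of $X_j$ are at least $\phi^j/14$ apart. Each point of $[0,1]$ lies in at most 15 distinct intervals of depth $j$. The challengers along any path are distinct.

*Proof:* A point of $X_j$ has the form $\sum_{i=1}^{j+2}d_i\phi^i$ with $d_i\in\{0,1,2\}$. A nonzero difference is therefore $\phi^{j+2}P(1/\phi)$, where the polynomial $P$ has integer coefficients in $[-2,2]$. The numbers $1/\phi$ and $-\phi$ are conjugate algebraic integers, so $|P(1/\phi)P(-\phi)|\ge1$. Since $|P(-\phi)|\le2\phi^{-2}$, the difference is at least $\phi^{j+4}/2>\phi^j/14$.

The second claim follows by applying this to the left stencil points of the intervals. For the third, every earlier point of the path except the incumbent lies outside the interior of the current interval. ■

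### B. Wrong Turns Leave a Large Index

Call round $t\ge2$ *good* if $|\hat Q(a)-Q(a)|\le3w(a)$ for every tried action. Enumerate the actions in order of first trial. A union bound over at most $t$ actions and $t$ counts shows that round $t$ fails to be good with probability at most $2t^{-5/2}$.

In a regular round, let $\ell_t$ be the largest index. Let the *position* $p_t$ be the winner at depth $D_t$. It lies in every interval of the active path. Put $\eta_t=\Lambda\phi^{\alpha D_t}$.

*Lemma 2:* In a good regular round, $\ell_t\ge-\eta_t$. If $\eta_t\le w(p_t)$, then also $\ell_t>0$ and $|f(p_t)|\le2\ell_t$.

*Proof:* If the last interval contains $x^*$, then $f(p_t)\ge-\eta_t$ and $\ell_t\ge f(p_t)+37w(p_t)$. Both claims follow.

Otherwise, take the first vertex whose active child misses $x^*$. Let $j$ be its depth, $a'$ its winner and $a$ its loser, and put $w=\max\{w(a),w(a')\}$. The point $a$ lies between $a'$ and $x^*$, with $|a-a'|=\phi^{j+3}$ and $|x^*-a'|\le\phi^{j+1}$. By concavity,

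$$-f(a')\le\phi^{-2}\big(f(a)-f(a')\big)\le6\phi^{-2}w\le16w. \tag{1}$$

Both estimates are thus at least $-19w$. The point with the larger width has index at least $21w$, so $\ell_t\ge21w$.

Winning estimates do not decrease along the path. Hence $\hat Q(p_t)\ge-19w\ge-\ell_t$ and $40w(p_t)\le\ell_t-\hat Q(p_t)\le2\ell_t$. It follows that $|f(p_t)|\le\ell_t+3w(p_t)\le2\ell_t$. ■

### C. Upper Bounds in Theorem 1

Let $\beta<1$, and put $\kappa=\min\{\alpha\beta,\ \alpha(1-\beta)/(2\alpha-1)\}\le1/2$ and $\varepsilon=n^{-\kappa}$.

In a good regular round, $\ell_t\ge q$. Lemma 2 then shows that the played action satisfies

$$\Delta(a)\le\eta_t+(c+3)w(a). \tag{2}$$

Rounds that are not good contribute at most $C$ to the expected total regret. Plays with $\Delta(a)\le\max\{2\eta_t,\varepsilon\}$ contribute at most $Cn\varepsilon$. By (2), the remaining plays of an action $a$, including its first trial, contribute at most $C\ln n/\Delta(a)$.

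By Lemma 1, at most $C(1+u^{1/\alpha}n^\beta)$ available actions have gap at most $u$. Summing over dyadic $u$ between $\varepsilon$ and $C$ gives

$$nr_n\le Cn\varepsilon+C\ln^2n\,\big(\varepsilon^{-1}+n^\beta\varepsilon^{1/\alpha-1}\big)\le Cn\varepsilon\ln^2n .$$

This proves both upper bounds. ■

## V. STARVATION BY BACKTRACKING

We show that the sum of squared sample counts grows exponentially with the generation. The first difficulty is that intervals overlap, so a newly activated path may already have been sampled. The second is that the algorithm chooses which noise sequences to keep sampling.

Assume the hypotheses of Theorem 2, and let $m=\lceil n^{1-\delta}\rceil\ge n^{2/3}$. Stop the run after $n$ rounds, or earlier if some action has been played $m$ times. Let $N_x$ be the final counts, and put

$$S_j=E\sum_{x\in X_j}N_x^2\le nm .$$

Represent the noise by independent standard Brownian motions $W_x$. After $N$ plays, $\hat Q(x)=f(x)+W_x(N)/N$. Write $Z_x(u)=W_x(u)/\sqrt u$.

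Let $t_0=\lceil m/\ln n\rceil$. A round is *late* if it is regular and comes after $t_0$. Let $\mathcal E$ be the event that all rounds after $t_0$ are good. Its complement has probability at most $Ct_0^{-3/2}$, and so contributes $o(m^2/\ln n)$ to any $S_j$.

### A. The Load of a Round

On $\mathcal E$, a late round has $\eta_t\le m^{-1/2}\le w(p_t)$, because $\alpha\beta>1/2$. By Lemma 2, the quantity $u_t=\ell_t-f(p_t)$ lies in $[\ell_t,3\ell_t]$ and is positive. Define the *load*

$$M_t=c^2\ln t/u_t^2 .$$

It is the count at which the exploration bonus equals $u_t$. Let $j_0$ be the least integer with $\phi^{j_0}\le m^{-1/(2\alpha)}(\ln n)^{-2}$.

*Lemma 3:* On $\mathcal E$, in a late round, $N(a_t)/11\le M_t\le2m$. Moreover, let $y$ be active with $|y-p_t|\le\phi^{j_0}$, and let $N=N(y)$. Then

$$\sqrt{M_t}\,|f(y)-f(p_t)|\le1/\ln n, \tag{3}$$

$$N\ge M_t/2,\qquad \sqrt{N/M_t}\ge1-C\frac{1+|Z_y(N)|}{\sqrt{\ln n}} . \tag{4}$$

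If $y$ is the played action, then also

$$N\le1.2M_t,\qquad \sqrt{N/M_t}\le1+C\frac{1+|Z_y(N)|}{\sqrt{\ln n}} . \tag{5}$$

*Proof:* Since $Q\le0$, we have $(c-3)w(p_t)\le u_t\le3(c+3)w(a_t)$. This gives the bounds on $M_t$.

Next, $|f(p_t)|\le u_t$ gives $|p_t-x^*|\le Cu_t^{1/\alpha}$. With $h=\phi^{j_0}$, the slope bound yields

$$|f(y)-f(p_t)|\le Ch\big(u_t^{1-1/\alpha}+h^{\alpha-1}\big).$$

The left side of (3) is therefore at most $C(hm^{1/(2\alpha)}\sqrt{\ln n}+h^\alpha\sqrt m)$, which is at most $1/\ln n$.

Finally, the index of $y$ is at most $\ell_t$. This says that

$$\frac{c\sqrt{\ln t}+Z_y(N)}{\sqrt N}\le\frac{c\sqrt{\ln t}}{\sqrt{M_t}}+f(p_t)-f(y),$$

with equality if $y$ is played. Now use (3), $|Z_y(N)|\le3\sqrt{\ln t}$ and $\ln t\ge\frac13\ln n$. ■

### B. Bad Events

Fix an integer $K\ge1$, and define $\zeta\in(0,1/20)$ by $1+4\zeta=2/(1+2^{-1/(2K)})$. Let $k\le2(\ln\ln n)^2$ be a block length, and put $Y=\sqrt{2(1-\zeta)\ln k}$. To each *scale* $s\in\{1,2,4,\dots\}$ associate the $K$ *levels*

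$$s_l=4s\,2^{l/K},\qquad 0\le l<K .$$

An action $z$ is *high at $s_l$* if $\sup_{u\ge s_l}W_z(u)/u\ge Y/\sqrt{s_l}$. It is *bad at $s$* if it is high at two different levels of $s$.

A *stretch* below an interval $I$ is a descending path $v_0,\dots,v_k$ in which $v_0$ carries $I$. Its challengers are those of $v_1,\dots,v_k$. Let $F_I$ be the set of challengers of all such stretches, so $|F_I|\le2^{k+1}$. A stretch is *quiet at $s_l$* if both of the following hold.

1. Each of its challengers has $Z_y(s_l)\le Y+1$.
2. At each $v_i$, $1\le i<k$, whose two stencil points are challengers of the stretch, the point that it follows has $Z(s_l)$ at least that of the other point minus $2/k$.

The interval $I$ is *bad at $s$* if some stretch below it is quiet at some level, or if some $y\in F_I$ violates one of

$$|Z_y(u)|\le(\ln n)^{1/4}\quad\text{for } s\le u\le16s, \tag{6}$$

$$\Big|\sqrt{s_l}\,\frac{W_y(u)}u-Z_y(s_l)\Big|\le\frac1{2k}\quad\text{for all } l \text{ and } |u/s_l-1|\le(\ln n)^{-1/5}. \tag{7}$$

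For an action $z$ put $F_z=\{z\}$. The next lemma is proved in the Appendix.

*Lemma 4:* Let $k$ exceed a constant depending only on $K$. For every action or interval $b$,

$$\sum_s s^2\,P\Big(b\text{ is bad at }s,\ \max_{y\in F_b}N_y\ge s\Big)\le C_K\,k^{-1-\zeta}\sum_{y\in F_b}EN_y^2,$$

where $C_K$ depends only on $K$.

### C. Growth Across Generations

*Lemma 5:* There is an absolute constant $k_0$, a power of two, with the following property. Suppose $k_0\le k\le2(\ln\ln n)^2$, $k\le j$, $j+k\ge j_0$ and $j+5k\le D_{t_0}$. Then

$$S_j-S_{j-k}\le2^{-12}S_{j+5k}+m^2/\ln n .$$

*Proof:* Work on $\mathcal E$. Actions with $N_x<200\ln n$ contribute at most $200n\ln n$ to the sum of squares. Actions last played by round $t_0$ contribute at most $t_0^2$.

Let $x$ be any other action, of generation $i\in(j-k,j]$. Choose the scale $s$ with $100s\le N_x<200s$, so that $s>\ln n$. The round $t_x$ in which $x$ was last played is late. Its load is at least $8s$ by Lemma 3, and $|p_{t_x}-x|\le\phi^i$.

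Call the winner at depth $j+4k$ the *champion* of a round. We show that at least one of four alternatives holds.

- **(A)** Some action was played at least $s$ times by round $t_0$.
- **(B)** Some interval $I$ of depth $j+2k$ or $j+3k$ is bad at $s$, and $\max_{F_I}N_y\ge s$.
- **(C)** Some $z\in X_{j+4k}$ is bad at $s$, and $N_z\ge s$.
- **(D)** There are $K$ late rounds with load at least $4s$ and distinct champions.

In each case the action, interval or positions concerned lie within $3\phi^i$ of $x$. In (D), the positions lie within $2\phi^i$.

*Step 1: Going back in time.* Put $\rho=2\phi^{j+k}$. Fix a level $s_l$ and consider the late rounds with load at least $s_l$. Call one of them a *pioneer* if no earlier one has its position within $\rho$. Start from $t_x$, and repeatedly pass to an earlier such round whose position is within $\rho$ of the current one, until a pioneer is reached.

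Suppose that, for some $l$, this chain gets further than $\phi^j$ from $p_{t_x}$. For large $k$ we have $(2K+1)\rho\le\phi^j$. For each $r=1,\dots,K$, the chain then contains a position whose distance from $p_{t_x}$ is in $[2r\rho,(2r+1)\rho]$. These positions are at least $\rho$ apart, and a champion is within $\phi^{j+4k}$ of its round's position. Thus (D) holds.

We may therefore assume that each level has a pioneer within $\phi^j$ of $p_{t_x}$.

*Step 2: A pioneer has a high champion.* Let $t$ be the pioneer for $s_l$. Consider the two stretches of its active path that start at depths $j+2k$ and $j+3k$. By Lemma 1, the interval at depth $j+2k$ contains at most one point of $X_{j+k}$. Choose a stretch with no challenger in $X_{j+k}$, and let $I$ be its top interval.

Let $y$ be one of its challengers, with count $N$ in round $t$. By (4), $N\ge s_l/2\ge2s$. Let $t'<t$ be the last earlier round in which $y$ was played. If $t'\le t_0$, then (A) holds. If $I$ is bad at $s$, then (B) holds. Assume that neither case occurs, for any of the challengers.

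Round $t'$ is then late. Since $y\notin X_{j+k}$, we have $|y-p_{t'}|\le\phi^{j+k}$, and so $|p_{t'}-p_t|\le\rho$. As $t$ is a pioneer, $M_{t'}<s_l$. Applying (5) in round $t'$ gives $N-1\le1.2s_l$, so both $N-1$ and $N$ lie in $[s,16s]$. Now (4) in round $t$, (5) in round $t'$, and (6) give

$$|N/s_l-1|\le C(\ln n)^{-1/4}\le(\ln n)^{-1/5}.$$

By (3) and (7), every challenger of the stretch satisfies

$$\big|\sqrt{s_l}\,(\hat Q(y)-f(p_t))-Z_y(s_l)\big|\le1/k .$$

The stretch follows the larger estimates, so it meets the second condition for being quiet. It is not quiet, because $I$ is not bad. Hence some challenger has $Z_y(s_l)>Y+1$.

The champion $z$ has $\hat Q(z)\ge\hat Q(y)$. With (3), this gives

$$\sqrt{s_l}\,(\hat Q(z)-f(z))\ge Y\qquad\text{and}\qquad \hat Q(z)\ge f(p_t).$$

The second inequality implies $cw(z)\le u_t$, that is, $N(z)\ge M_t\ge s_l$. So $z$ is high at $s_l$.

If two levels have the same champion, then (C) holds. Otherwise (D) holds.

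*Step 3: Charging.* In case (D), take the challengers at depths in $(j+4k,j+5k]$ in each of the $K$ rounds. By (4), each has been played at least $2s$ times. Each is within $\phi^{j+4k}$ of its round's champion, so by Lemma 1 it is taken for at most 29 champions. We obtain at least $Kk/29$ distinct actions of $X_{j+5k}$, all within $3\phi^i$ of $x$.

Charge $N_x^2<(200s)^2$ to the object in (A), (B) or (C), or spread it evenly over these actions in case (D). By Lemma 1, at most 85 points of $X_i$ lie within $3\phi^i$ of a given point. Each object is therefore charged by at most $85k$ actions $x$.

With $C_0$ absolute, the charges of type (A) total at most $C_0kt_0^2$. Those of type (D) total at most $(C_0/K)\sum_{y\in X_{j+5k}}N_y^2$. For (B) and (C), apply Lemma 4, noting that an action belongs to at most 30 of the relevant sets $F_I$. Taking expectations, and enlarging $C_K$, we obtain

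$$S_j-S_{j-k}\le\big(C_0/K+C_Kk^{-\zeta}\big)S_{j+5k}+o(m^2/\ln n).$$

Choose $K$, and then $k_0$, so that the bracket is at most $2^{-12}$. ■

### D. Proof of Theorem 2

Set $\chi=1/(6k_0)$. Suppose that, with probability more than $1/\ln\ln n$, some action reaches $m$ plays.

Call a pair $(j,k)$ *growing* if $S_j\ge2S_{j-k}$ and $S_j\ge m^2$. We first find one. Let $j_1$ be the least integer with $\phi^{j_1}\le(\ln n/m)^{1/(2\alpha)}$. Then $0\le j_0-j_1\le C\ln\ln n$.

On $\mathcal E$, an action $x$ played in a late round has $0<\ell_t\le f(x)+(c+3)w(x)$. If its last play is late, it follows that $N_x\le1+C\ln n/|x-x^*|^{2\alpha}$. By Lemma 1 and $N_x\le m$, the $i$-th nearest point of $X_{j_1}$ on either side of $x^*$ then has $N_x\le1+Cm/i^{2\alpha}$. All other actions contribute at most $t_0^2+n$ to the sum of squares. Hence $S_{j_1}\le Cm^2$.

Let $k_1$ be the power of two in $[(\ln\ln n)^2,2(\ln\ln n)^2)$. If $\mathcal E$ holds and some action reaches $m$ plays, then the final round is late and has load at least $(m-1)/11$. By (4), its challengers at depths in $(j_0,j_1+k_1]$ have at least $m/24$ plays each. There are at least $k_1/2$ of them. Thus $S_{j_1+k_1}\ge m^2\ln\ln n/C$, and $(j_1+k_1,k_1)$ is growing.

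Now let $(j,k)$ be growing and satisfy the hypotheses of Lemma 5, with $k$ a power of two. That lemma gives $S_{j+5k}\ge2^{10}S_j$. Put $k'=\max\{k/2,k_0\}$ and divide $(j,j+5k]$ into at most ten blocks of length $k'$. The function $S$ doubles across one of them. This yields a growing pair $(j',k')$ with $j'\le j+5k$ and $S_{j'}\ge2S_j$.

After $R$ such steps the depth is at most $j_1+11k_1+5k_0R$. The process can therefore continue for

$$R=\frac{D_{t_0}-j_1-o(\ln n)}{5k_0}=\Big(\beta-\frac1{2\alpha}+o(1)\Big)\frac{\ln m}{5k_0\ln(1/\phi)}$$

steps. Since $\ln m\ge\frac23\ln n$, we get

$$R\ln2\ge0.19\Big(\beta-\frac1{2\alpha}\Big)\frac{\ln n}{k_0}>\delta\ln n .$$

On the other hand, $2^Rm^2\le nm$ gives $R\ln2\le\delta\ln n$. This is a contradiction. ■

## VI. CONSEQUENCES FOR PLANNING

### A. Lower Bounds in Theorem 1

For (a), Lemma 1 gives $|X_{D_n}|\le15n^\beta$. Some $x^*$ is thus at distance at least $n^{-\beta}/C$ from every available point. Take $f(x)=-(\mu/\alpha)|x-x^*|^\alpha$ and $q=-1$. Every play then has gap at least $n^{-\alpha\beta}/C$.

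For (b), take any $f\in\mathcal F_\alpha$, and let $m=\lceil n^{1-\delta}\rceil$ and $\varepsilon=m^{-1/2}$. Let $G$ be the event that $a_0$ is played $m$ times within $n$ rounds. It depends on the samples of $a_0$ only through the first $m$. For these samples, the likelihood ratio of $q=\varepsilon$ to $q=0$ has second moment $e^{m\varepsilon^2}=e$. By Cauchy–Schwarz and Theorem 2,

$$P_{q=\varepsilon}(G)\le\sqrt{e\,P_{q=0}(G)}\to0 .$$

When $q=\varepsilon$, with probability tending to one, all but $m$ plays have gap at least $\varepsilon$. Hence $r_n\ge\varepsilon/2$. ■

A better rule for choosing the executed action cannot repair this. Under $q=\varepsilon$ and $q=-\varepsilon$, the laws of the collected data have total variation distance at most $2\Phi(1)-1+o(1)<0.7$, where $\Phi$ is the normal distribution function. In one of the two problems, any rule executes an action with gap at least $\varepsilon$ with probability at least $0.15$. The same two-point argument with $m=n$ shows that no algorithm has worst-case regret $o(n^{-1/2})$.

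### B. Proof of Theorem 3

We first find one-step problems, indexed by $T$, in which at least $3T/4$ of the first $T$ plays have gap at least $\varepsilon$, with probability tending to one.

If $\beta\ne1/(2\alpha)$, Section VI-A provides them with $\varepsilon\ge T^{-\kappa}/C$ for a fixed $\kappa<1/2$. In this case set $T=\lceil(\ln n)^{2/(1-2\kappa)}\rceil$.

If $\beta=1/(2\alpha)$, take $q=\varepsilon$ with $\varepsilon^2T=\nu\ln T\ln\ln T$, where $\nu$ is a small constant. With probability tending to one, all rounds from $T/4$ on are good. Suppose that $a_0$ is played at least $T/4$ times. At its last play, in round $t$,

$$\ell_t\le\varepsilon+C\sqrt{\ln T/T}\le2\varepsilon .$$

Here $\eta_t\le Ct^{-1/2}\le w(p_t)$, so Lemma 2 gives $|p_t-x^*|\le C\varepsilon^{1/\alpha}$. At least $\ln\ln T/C$ depths $j\le D_t$ have $\phi^j\le\varepsilon^{1/\alpha}$. Their challengers have $f\ge-C\varepsilon$ and index at most $2\varepsilon$, so each has at least $\ln T/(C\varepsilon^2)$ plays. The total is at least $T/(C\nu)$, which exceeds $T$ for small $\nu$. Hence $a_0$ is played fewer than $T/4$ times. In this case set $T=\lceil\exp(\ln n/\sqrt{\ln\ln n})\rceil$.

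In both cases $T=o(n)$ and $\varepsilon^2T/\ln n\to\infty$. Also $\varepsilon\ge(\ln n)^{-C}$ in the first case and $\varepsilon=n^{-o(1)}$ in the second.

Shift this one-step problem to have optimal value zero. At the root, let $a_0$ lead to it with reward zero and a single observation. Let each $x\in[0,1]$ end the episode with the noiseless reward

$$-\gamma\varepsilon/4-(\mu/\alpha)|x-\phi^2|^\alpha .$$

The action $\phi^2$ is always active, and its index is at least $-\gamma\varepsilon/4$.

After $T+1$ plays, the estimate of $a_0$ averages one default estimate and $T$ discounted rewards of the child. The average noise is $o(\varepsilon)$ in probability. With probability tending to one, this estimate is thus at most $-\gamma\varepsilon/2$. The bonus is at most $c\sqrt{\ln n/T}=o(\varepsilon)$, so $a_0$ is not played again within $n$ rounds. Every other root action has gap at least $\gamma\varepsilon/4$, and therefore $r_n\ge\gamma\varepsilon/8$. ■

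### C. Proof of Theorem 4

In a good round, a winning challenger satisfies $f(y)-f(z)>w(z)$. At any vertex, the loser's true value exceeds the winner's by at most $14w$, where $w$ is the larger width. The bound in (1) becomes $37w$, so a wrong turn still leaves an index of at least $f(x^*)$. Without a wrong turn, some active action has value at least $f(x^*)-\Lambda\phi^{D_t}$. Since $\beta\ge1/2$, the action played in a good regular round has $\Delta(a)\le Cw(a)$.

Let $T_0$ be the last round in $[2,n]$ that is not good, or $2$ if there is none. Then $ET_0\le2+\sum_t2t^{-3/2}\le C$. A tried action either was last played in a regular round after $T_0$, or has count at most $T_0$. Hence, from round 2 on, every tried action satisfies

$$\Delta(a)\le C\sqrt{T_0}\;w(a). \tag{8}$$

Put $g=\ln(\Delta+n^{-1/2})$ on $[0,1]$. This function decreases and then increases, so its total variation is at most $C\ln n$. If a challenger $y$ beats $z$ after round $T_0$, then (8) and $w(z)\ge n^{-1/2}/C$ give

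$$g(z)-g(y)\ge1/(C\sqrt{T_0}).$$

By Lemma 1, such a win occurs in at most $C\sqrt{T_0}\ln n$ intervals of each depth.

The stencil of a vertex on an active path is determined by its depth and by the last interval above it in which a challenger won, if any, together with the winning side. At most $CT_0\ln^3n$ actions are therefore tried. By (8) and Cauchy–Schwarz, the total regret is at most

$$C\sqrt{T_0\ln n}\,\sum_a\sqrt{N_a}\le CT_0\sqrt n\,\ln^2n .$$

Taking expectations completes the proof. ■

## VII. SUMMARY

A pattern search tree can keep only logarithmically many actions active and still divide its samples among polynomially many. In the concave Gaussian setting studied here, golden section GPS-ABT does so whenever $c_{depth}<\phi^{-2\alpha}$ and the discrete action is absent or no better than the continuous optimum. With a discrete action, $c_{depth}=\phi^{-2\alpha}$ is the only choice that attains the optimal one-step regret exponent. A confidence margin makes a single cap work for every $\alpha\ge1$ in one-step problems.

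The constant $\chi$ given by the proof is extremely small, so the results locate the threshold without measuring the loss at practical budgets. The exact exponent for deep searches remains open. We also have not shown that starvation increases the regret exponent when there is no discrete action, and we have not treated compass search.

## Appendix

### A. Bad Events Are Rare

We show that, for large $k$, an action or interval is bad at a given scale with probability at most $k^{-1-2\zeta}$. We use the fact that $\widetilde W(v)=vW(1/v)$ is a Brownian motion.

*Actions.* Consider two levels with ratio $a\le2^{-1/K}$. After rescaling, being high at both means that $\widetilde W$ reaches $Y\sqrt a$ by time $a$ and reaches $Y$ by time 1. Let $\tau_1$ be the first hitting time and $\tau_2$ the additional time to the second. These are independent, and the time $\tau$ needed to rise by $h$ has $Ee^{-\lambda^2\tau/2}=e^{-\lambda h}$.

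Take $\lambda_1=Y/\sqrt a$ and $\lambda_2=Y/(1+\sqrt a)\le\lambda_1$. On the event in question,

$$\lambda_1^2\tau_1+\lambda_2^2\tau_2\le\lambda_1^2a+\lambda_2^2(1-a).$$

Markov's inequality bounds its probability by

$$\exp\Big(-\frac{Y^2}{1+\sqrt a}\Big)\le k^{-(1-\zeta)(1+4\zeta)}.$$

Since $(1-\zeta)(1+4\zeta)>1+2\zeta$, a union bound over the pairs of levels proves the claim.

*Intervals.* Fix a level. For a standard normal $Z$ and large $k$, we have $\varpi:=P(Z>Y+1)\ge k^{-1+\zeta/2}$.

Classify stretches by their first step and by the first vertex $v_i$, $1\le i<k$, at which they follow the challenger, if there is one. There are $2k$ classes. Within a class, reveal the challengers' values along the path. By Lemma 1, each is independent of the earlier values on that path.

A challenger meets the first condition for quietness with probability $1-\varpi$. Until the first challenger is followed, the continuation is fixed by the class. Afterwards, the second condition permits two continuations only if the new value is within $2/k$ of the incumbent's. This has probability at most $2/k$. The expected number of quiet stretches is therefore at most

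$$2k(1-\varpi+2/k)^k\le2k\exp(2-k^{\zeta/2}).$$

By the reflection principle for $W$ and $\widetilde W$, a given $y$ violates (6) or (7) with probability at most

$$Ce^{-\sqrt{\ln n}/32}+CKe^{-(\ln n)^{1/5}/(Ck^2)} .$$

Since $k\le2(\ln\ln n)^2$, the sum over $F_I$ is $o(k^{-2})$ as $n\to\infty$, uniformly in $k$. A union bound over the $K$ levels completes the claim.

### B. Proof of Lemma 4

Let $W=(W_y)_{y\in F_b}$ and $N=\max_{y\in F_b}N_y$. The event $\{N\ge s\}$ is determined by $W$ up to time $s-1$ and by randomness independent of $W$. Define

$$h_s(z)=P\big(N\ge s\mid W(s)/\sqrt s=z\big),\qquad h=\sum_s s^2h_s .$$

The function $h$ is bounded, because $N\le m$. With norms taken under the standard Gaussian measure,

$$h_1=P(N\ge1)\le\|h\|_1\le\tfrac43EN^2 .$$

Let $U_\varrho g(z)=E\,g(\varrho z+\sqrt{1-\varrho^2}\,\xi)$, with $\xi$ standard Gaussian, and write $U=U_{1/\sqrt2}$. Since $\{N\ge2s\}\subseteq\{N\ge s\}$, the Markov property gives $h_{2s}\le Uh_s$. Consequently,

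$$h\le\|h\|_1+4Uh . \tag{9}$$

Nelson's theorem [13] states that, in every dimension, $\|U_\varrho g\|_r\le\|g\|_2$ whenever $r\ge2$ and $\varrho^2\le1/(r-1)$. Take $r=(1+2\zeta)/\zeta$ and an integer $d$ with $2^d\ge r-1$. Iterating (9) $d$ times, and then applying Nelson's theorem and Hölder's inequality, gives

$$\|h\|_r\le4^d\|h\|_1+4^d\|h\|_2\le4^d\|h\|_1+4^d\|h\|_1^{\theta}\|h\|_r^{1-\theta},$$

where $\theta\in(0,1)$ depends only on $r$. Hence $\|h\|_r\le C_K\|h\|_1$.

Being bad at $s$ is an event of the rescaled path $(W(su)/\sqrt s)_{u\ge1}$, and it is the same event for every $s$. Let $g(z)$ be its conditional probability given $W(s)/\sqrt s=z$. Then $0\le g\le1$, and $\|g\|_1\le k^{-1-2\zeta}$ by Appendix A.

Given $W(s)$, this event is independent of $\{N\ge s\}$. The sum in Lemma 4 therefore equals $E[h(\xi)g(\xi)]$, which is at most

$$\|h\|_r\,\|g\|_1^{1-1/r}\le C_K\,k^{-1-\zeta}\,EN^2 .$$

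Finally, $N^2\le\sum_{y\in F_b}N_y^2$. ■
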